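\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Oa}{\mathcal{O}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\tY}{\widetilde{Y}}

\begin{document}

\begin{center}
{\Large\bf A Sharp Count of the Independent Samples\\[2pt] in a Feynman-Kac Particle Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article determines how many independent draws from a Feynman-Kac path measure can be taken from one run of its standard particle approximation. Let $N$ be the number of particles, $n$ the time horizon and $\rho$ a stability constant of the semigroup, and put $\Lambda=N/(\rho n)$. In general, a fixed block of ancestral lines is nearly independent only if its size is $o(\sqrt{N/n})$. We prove that, for large $n$ and outside an event of probability exponentially small in $\Lambda$, the population nevertheless contains $(2-\epsilon)\Lambda$ exact independent draws. The constant $2$ is optimal. Locating these draws uses the model. A simple rule which reads only the sizes of the ancestral families finds order $\Lambda/\log\Lambda$ draws, and for $n\geq\log\Lambda$ no model-free rule can guarantee more. The sampling results follow from a convex comparison between the interacting families and independent branching processes.
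\end{abstract}

\section{Introduction}

Smoothing distributions, laws conditioned on rare events and many other path measures have a Feynman-Kac representation; see \cite{d-2004}. They are usually approximated by $N$ particles which undergo $n$ rounds of selection and mutation. The output consists of $N$ ancestral lines. These are biased, and they are dependent because they share ancestors.

Propagation of chaos estimates quantify both defects for the \emph{first} $q$ lines; see \cite{d-2004,ddp,dm,dpr}. Chan, Del Moral and Jasra \cite{cdj} obtained upper and lower estimates on path space. In particular, they bounded the joint law of $q$ lines from below, on product test functions, by $(1-an/N)\,\eta_n^{\otimes q}$, where $\eta_n$ is the target and $a$ depends on $q$. There is a limit to what such estimates can give. Even for constant potentials, $q$ given lines have distinct ancestors at time $0$ with probability at most $e^{-nq(q-1)/(2N)}$. If the initial law has no atoms, approximate independence therefore requires $q=o(\sqrt{N/n})$.

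In this article we ask what happens when the $q$ lines may be \emph{chosen} after the run. Put $\Lambda=N/(\rho n)$, where $\rho$ is the constant in a weaker form of the first assumption of \cite{cdj}. The answer depends on what is known when the choice is made.
\begin{itemize}
\item If the model is known, the number of independent draws that can be guaranteed is $(2+o(1))\Lambda$ as $n,\Lambda\to\infty$ (Theorem \ref{T1} and Proposition \ref{P1}).
\item If the model is not known, this number has order $\Lambda/\log\Lambda$, for $\rho\geq4$ and $n\geq\log\Lambda$ (Theorems \ref{T2} and \ref{T3}). When $\rho$ is at least a power of $\Lambda$, knowing the potentials does not remove the logarithm.
\end{itemize}
No mixing of the Markov transitions is needed, and the particle system is not modified. To our knowledge, neither count has been established before.

The closest earlier work is the following. Accurate or exact draws can be produced by repeated conditional particle runs \cite{alv,ldl}, at the price of further simulation. The number of surviving ancestors is studied in \cite{jmr}, and ancestral families are used for variance estimation in \cite{chr,cl,lw}. Our model-free rule is priority sampling \cite{dlt,ohl}, applied to these families. For a single draw from a pool of independent candidates, its advantage over importance resampling has recently been analyzed in \cite{kyr,spj}. Here the candidates interact at every step, and the joint law of many draws has to be controlled. The main new tool is Theorem \ref{TC}, which dominates the interacting families by independent ones in the directionally convex order (see \cite{by} for this order on random measures).

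Section \ref{s2} fixes the notation and the assumption. Section \ref{s3} describes the particle model and states the results. The comparison theorem is developed in Section \ref{s4} and applied in Section \ref{s5}. The appendix proves that the logarithm is necessary.

\section{Feynman-Kac Models}\label{s2}

\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. An integral operator $Q$ acts on functions by $f\mapsto Q(f)$ and on measures by $\mu\mapsto\mu Q$. We set $[N]=\{1,\ldots,N\}$, and $I_k^N$ is the set of the $(N)_k=N!/(N-k)!$ ordered $k$-tuples of distinct elements of $[N]$. Given measures $\mu^1,\ldots,\mu^N$ and $K=(j_1,\ldots,j_k)\in I_k^N$, we put $\mu^K=\mu^{j_1}\otimes\cdots\otimes\mu^{j_k}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{The Models and the Stability Condition}

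Fix $n\geq1$ and measurable spaces $S_0,\ldots,S_n$. A model consists of a law $\eta_0$ on $S_0$, Markov transitions $M_p$ from $S_{p-1}$ to $S_p$, and bounded potentials $G_p\geq0$ on $S_p$. Put
$$
Q_p(x,dy)=G_{p-1}(x)M_p(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad h_p=Q_{p,n}(1),
$$
with $h_n=1$. We suppose that $\eta_0(h_0)>0$. The Feynman-Kac measure is $\eta_n=\eta_0Q_{0,n}/\eta_0(h_0)$. The spaces are arbitrary, so a state may record the whole past of a Markov chain. In that case $\eta_n$ is a path measure and the particles below are ancestral lines.

\begin{itemize}
\item[({\bf A1})] There is a $\rho<\infty$ such that $\|h_0\|\leq\rho\,\eta_0(h_0)$ and $\|h_p\|\leq\rho\,M_p(h_p)(x)$ for all $1\leq p\leq n$ and $x\in S_{p-1}$.
\end{itemize}
Necessarily $\rho\geq1$. Throughout the article,
$$
\Lambda:=\frac{N}{\rho n}.
$$

\begin{rem}
The first assumption of \cite{cdj} requires $Q_{p,p'}(1)(x)\leq\rho\,Q_{p,p'}(1)(y)$ for all $x,y$ and $p\leq p'\leq n$. It implies (A1) with the same $\rho$. Our condition also allows potentials which vanish.
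\end{rem}

\section{Mean Field Particle Models and Selection Rules}\label{s3}

\subsection{Description of the Models}

The particles $(\xi_0^i)_{i\in[N]}$ are independent with law $\eta_0$. At time $p\geq1$, each of the $N$ new particles independently chooses a parent $i$ with probability proportional to $G_{p-1}(\xi_{p-1}^i)$, and is then drawn from $M_p(\xi_{p-1}^i,\cdot)$. If all these potentials vanish, the parents are chosen uniformly.

Let $e_p^i\in[N]$ be the index of the ancestor of $\xi_p^i$ at time $0$. \emph{Family} $j$ consists of the particles with $e_p^i=j$. Its size at time $p$ is $N_{p,j}$, and we write $N_j=N_{n,j}$.

The \emph{run} is the collection of all states and parent indices up to time $n$. A \emph{selection rule} of size $q$ is a Markov kernel from runs to $[N]^q$. If it returns $(i_1,\ldots,i_q)$, its output is $\XX=(\xi_n^{i_1},\ldots,\xi_n^{i_q})$.

\subsection{A Sharp Embedding Estimate}

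Define $s_0=1$ and $s_{m+1}=1-e^{-s_m}$. Thus $s_n$ is the probability that a critical Poisson branching process survives $n$ generations. The increments of $1/s_m$ lie in $[1/2,1]$ and tend to $1/2$, so that
$$
s_n\geq\frac1{n+1}\qquad\mbox{and}\qquad ns_n\longrightarrow2.
$$

\begin{theo}\label{T1}
Assume (A1), and let $0<\epsilon<1$ and $1\leq q\leq(1-\epsilon)\,ns_n\,\Lambda$. Then there is a selection rule of size $q$, depending on the model, such that
$$
\dtv\big(\Law(\XX),\eta_n^{\otimes q}\big)\leq3\exp\big(-\epsilon^2\Lambda/384\big).
$$
\end{theo}

By maximal coupling, the run can be constructed together with $q$ exactly independent draws from $\eta_n$ which, outside an event of this probability, all appear among the final particles. The constant $2$ cannot be improved for any value of $\rho$.

\begin{prop}\label{P1}
For all $\rho\geq1$, $n\geq1$ and $N$ with $\Lambda\geq2$, there is a model satisfying (A1) in which every selection rule of size $q$ has
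$$
\dtv\big(\Law(\XX),\eta_n^{\otimes q}\big)\geq1-\frac{2\Lambda+4}{q}-e^{-\Lambda}.
$$
\end{prop}

\subsection{Upper and Lower Estimates for Model-Free Rules}

Theorem \ref{T1} is an existence statement. The following rule is explicit and uses neither the model nor $\rho$.

\medskip
\noindent{\bf The priority rule.} Draw independent uniform variables $W_1,\ldots,W_N$ on $(0,1)$. List the $q$ families with the smallest keys $W_j/N_j$, in increasing order of their keys, and choose one final particle uniformly from each. If fewer than $q$ families survive, return arbitrary indices.

\begin{theo}\label{T2}
Assume (A1). For every $q\geq1$ and every measurable $f\geq0$ on $S_n^q$ with $\eta_n^{\otimes q}(f)<\infty$, the priority rule satisfies
\begin{equation}\label{minor}
\EE f(\XX)\geq\left[1-Cq\exp\left(-\frac{c\,\Lambda}{q+\sqrt\Lambda}\right)\right]\eta_n^{\otimes q}(f).
\end{equation}
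In particular, there are absolute constants $c',C'>0$ such that $\dtv(\Law(\XX),\eta_n^{\otimes q})\leq C'/\Lambda$ whenever $\Lambda\geq2$ and $q\leq c'\Lambda/\log\Lambda$.
\end{theo}

The next theorem shows that the gap between $\Lambda$ and $\Lambda/\log\Lambda$ cannot be closed, even by a rule which inspects all the states and the entire genealogy.

\begin{theo}\label{T3}
There is an absolute constant $C$ with the following property. Let $\rho\geq4$, and put
$$
\mbox{(a)}\quad\Xi=\Lambda\qquad\mbox{or}\qquad\mbox{(b)}\quad\Xi=\min(\Lambda,\rho).
$$
Suppose that $\Xi\geq C$, $n\geq\log\Xi$ and $q\geq C\Lambda/\log\Xi$. Then there is a finite collection of models on a common finite state space, all satisfying (A1), such that every selection rule of size $q$ has
$$
\dtv\big(\Law(\XX),\eta_n^{\otimes q}\big)\geq1/2
$$
in at least one of them. In case (b), all the models have the same potentials.
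\end{theo}

\begin{rem}
Informally, a surviving family has size of order $\rho n$, with an exponential tail. An unbiased rule would select family $j$ with probability $qN_j/N$. This exceeds one for a proportion of the families which is exponentially small in $\Lambda/q$, and a sample of size $q$ reveals the defect unless $\Lambda/q$ is at least of order $\log q$.
\end{rem}

\begin{rem}
The models of Theorem \ref{T3} also satisfy the first assumption of \cite{cdj}. Case (b) covers rules which know the potentials, and it matches Theorem \ref{T2} when $\rho\geq\Lambda^a$ for a fixed $a>0$. We do not determine the optimal order for such rules when $\rho$ stays bounded. All our results concern multinomial selection, and the constants in the exponents have not been optimized.
\end{rem}

\section{Comparison with Independent Branching Processes}\label{s4}

In this section we assume (A1). Multiplying $G_0$ by a constant changes neither $\eta_n$ nor the run. We may therefore suppose that $\eta_0(h_0)=1$, so that $\eta_n=\eta_0Q_{0,n}$. Test functions are bounded and non-negative.

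\subsection{Randomly Rescaled Families}

Let $\Gamma_1,\ldots,\Gamma_n$ be Gamma variables of shape $N+1$ and rate $1$, independent of each other and of the run. Define $R_0=1$ and
$$
\sigma_p=R_{p-1}\sum_{i\in[N]}G_{p-1}(\xi_{p-1}^i),\qquad R_p=\frac{\sigma_p}{\Gamma_p},\qquad Y_p^j=R_p\sum_{i\,:\,e_p^i=j}\delta_{\xi_p^i}.
$$
Let $\Fa_p$ be generated by the run and the Gamma variables up to time $p$. Given $\Fa_{p-1}$, the pairs $(e_p^i,\xi_p^i)$ are independent with a common law $\pi_p$, and
\begin{equation}\label{pi}
\sigma_p\,\pi_p(\{j\}\times\cdot)=Y_{p-1}^jQ_p.
\end{equation}

The first lemma is a form of the identities for non-coalescing lines in \cite{chr,dpr,lw}. The Gamma variables cancel the combinatorial factors which appear there.

\begin{lem}\label{L1}
For $K\in I_k^N$, we have $\EE(Y_n^K(f)\,|\,\Fa_p)=Y_p^K(Q_{p,n}^{\otimes k}f)$ and $\EE\,Y_n^K(f)=\eta_n^{\otimes k}(f)$.
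\end{lem}

\begin{proof}
Write $K=(j_1,\ldots,j_k)$. Different families contain different particles, so for $p\geq1$
\begin{equation}\label{expand}
Y_p^K(F)=\frac{\sigma_p^k}{\Gamma_p^k}\sum_{(i_1,\ldots,i_k)\in I_k^N}1\{e_p^{i_1}=j_1,\ldots,e_p^{i_k}=j_k\}\,F(\xi_p^{i_1},\ldots,\xi_p^{i_k}).
\end{equation}
Since $\EE\,\Gamma_p^{-k}=1/(N)_k$, formula (\ref{pi}) gives $\EE(Y_p^K(F)|\Fa_{p-1})=Y_{p-1}^K(Q_p^{\otimes k}F)$. Iterate, and use $\EE\,Y_0^K=\eta_0^{\otimes k}$.
\end{proof}

Fix $0<\varepsilon\leq1$ and set
$$
\kappa=(1+\varepsilon)\rho,\qquad r_p=\kappa/\|h_p\|,\qquad\Omega=\{R_p\leq r_p\mbox{ for all }1\leq p\leq n\}.
$$

\begin{lem}\label{L2}
For $0\leq k\leq N$ and $K\in I_k^N$,
$$
\EE\big(Y_n^K(f)\,1_{\Omega^c}\big)\leq2\exp\big(k-\varepsilon^2\Lambda/96\big)\,\eta_n^{\otimes k}(f).
$$
For $k=0$ this is to be read as a bound on $\PP(\Omega^c)$.
\end{lem}

\begin{proof}
Put $s=\lfloor\varepsilon\Lambda/24\rfloor$. If $k>s$, $s=0$ or $\eta_n^{\otimes k}(f)=0$, the claim follows from Lemma \ref{L1}. Otherwise, let $\PP'$ be the probability with density proportional to $Y_n^K(f)$.

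Lemma \ref{L1} and (\ref{expand}) describe $\PP'$ conditionally on $\Fa_{p-1}$. The variable $\Gamma_p$ is Gamma of shape $N+1-k$ and is independent of generation $p$. The law of generation $p$ is a mixture of laws under which $k$ particles are fixed and the other $N-k$ are independent with law $\pi_p$. The last statement also holds for the states at time $0$, with $\pi_0=\eta_0$.

Define
$$
U_p=R_p\,\pi_p(h_p),\qquad V_p=\frac1N\sum_{i\in[N]}\frac{h_p(\xi_p^i)}{\pi_p(h_p)}.
$$
Then $U_0=1$ and, by (\ref{pi}), $U_p=U_{p-1}V_{p-1}N/\Gamma_p$. Condition (A1) gives $\|h_p\|\leq\rho\,\pi_p(h_p)$. Hence $\Omega^c\subset\{\max_pU_p>1+\varepsilon\}$, and the summands of $V_p$ lie in $[0,\rho]$.

The $N-k$ free summands have mean $1$ and second moment at most $\rho$. We have $s\rho/N\leq1/24$. Using $V^s\leq e^{s(V-1)}$ and $e^x\leq1+x+x^2$ on $[0,1]$, we obtain
$$
\EE'(V_p^s\,|\,\Fa_{p-1},\Gamma_p)\leq\exp\left(-s+\frac{sk\rho}N+(N-k)\Big(\frac sN+\frac{\rho s^2}{N^2}\Big)\right)\leq e^{2\rho s^2/N},
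$$
with no conditioning when $p=0$. Moreover,
$$
\EE'\big((N/\Gamma_p)^s\,|\,\Fa_{p-1}\big)=\frac{N^s}{(N-k)_s}\leq\Big(1-\frac{2s}N\Big)^{-s}\leq e^{4s^2/N}.
$$
Thus $U_p^s\,e^{-6\rho s^2p/N}$ is a $\PP'$-supermartingale for the filtration $\Fa_{p-1}\vee\sigma(\Gamma_p)$. The maximal inequality yields
$$
\PP'(\Omega^c)\leq(1+\varepsilon)^{-s}e^{6s^2/\Lambda}\leq e^{-\varepsilon s/4}\leq2e^{-\varepsilon^2\Lambda/96}.
$$
\end{proof}

\subsection{A Comparison Theorem}

Write $\Pi[\mu]$ for a Poisson random measure with finite intensity $\mu$. Let $\tY^1,\ldots,\tY^N$ be independent copies of the branching process defined by
$$
\tY_0=\delta_{X_0},\quad X_0\sim\eta_0,\qquad\tY_p=r_p\,\Pi\big[\tY_{p-1}Q_p/r_p\big].
$$
Note that $\EE\,\tY_n=\eta_n$.

Let $\Da_p$ be the class of measurable functions $\Psi(\mu^1,\ldots,\mu^N)\geq0$ of $N$ finite measures on $S_p$ which grow at most exponentially in the total mass and which satisfy, in each argument separately,
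\begin{equation}\label{dcx}
\Psi(\mu+\nu+\nu')+\Psi(\mu)\geq\Psi(\mu+\nu)+\Psi(\mu+\nu')\qquad(\mu,\nu,\nu'\geq0).
\end{equation}
Direct computation shows that (\ref{dcx}) holds for convex functions of $\mu(1)$, for $\mu(f)e^{\lambda\mu(1)}$ with $f\geq0$ and $\lambda\geq0$, and for $1\{\mu(B)=0\}$.

\begin{theo}\label{TC}
For every $\Psi\in\Da_n$,
$$
\EE\big(\Psi(Y_n^1,\ldots,Y_n^N)\,1_\Omega\big)\leq\EE\,\Psi(\tY_n^1,\ldots,\tY_n^N).
$$
\end{theo}

\begin{proof}
For $\Psi\in\Da_p$, define
$$
\mathcal P_p\Psi(\mu^1,\ldots,\mu^N)=\EE\,\Psi\big((r_p\,\Pi[\mu^jQ_p/r_p])_{j\in[N]}\big),
$$
where the Poisson measures are independent. Then $\mathcal P_p\Psi\in\Da_{p-1}$. Indeed, the growth condition is preserved because $G_{p-1}$ is bounded. To check (\ref{dcx}), apply it to three independent Poisson measures associated with $\mu,\nu,\nu'$ and use superposition. By backward induction, it is now enough to prove that
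\begin{equation}\label{onestep}
\EE\big(\Psi(Y_p)\,1\{R_p\leq r_p\}\,\big|\,\Fa_{p-1}\big)\leq\mathcal P_p\Psi(Y_{p-1}).
\end{equation}
Both sides equal $\Psi(0)$ if $\sigma_p=0$, so suppose that $\sigma_p>0$.

Take a unit rate Poisson process on $(0,\infty)$ with independent marks of law $\pi_p$. We realize $\Gamma_p$ as its $(N+1)$-th arrival time, and generation $p$ as the marks of the first $N$ arrivals, listed in uniformly random order. Let $Y'^j$ give mass $r_p$ to the state of each mark of family $j$ which arrives before time $\sigma_p/r_p$. By (\ref{pi}), these measures are independent and distributed as $r_p\Pi[Y_{p-1}^jQ_p/r_p]$. So $\Psi(Y')$ has conditional mean $\mathcal P_p\Psi(Y_{p-1})$.

Condition further on generation $p$ and on $\Gamma_p$, and suppose that $R_p\leq r_p$, that is, $\sigma_p/r_p\leq\Gamma_p$. The $N$ arrival times are independent and uniform on $(0,\Gamma_p)$. Hence $Y'$ is obtained from $Y_p$ by replacing the mass $R_p$ of each particle, independently, by $r_p$ with probability $R_p/r_p$ and by $0$ otherwise.

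By (\ref{dcx}), $\Psi$ is a midpoint convex function of the mass of any one particle. It is locally bounded, and hence convex. Jensen's inequality, applied to one particle at a time, shows that the conditional mean of $\Psi(Y')$ is at least $\Psi(Y_p)$. On $\{R_p>r_p\}$ we use $\Psi(Y')\geq0$. This proves (\ref{onestep}).
\end{proof}

\subsection{Estimates for a Single Family}

\begin{lem}\label{L3}
For every measurable $B\subset S_n$,
\begin{equation}\label{hit}
\PP\big(\tY_n(B)>0\big)\geq s_n\,\eta_n(B)/\kappa.
\end{equation}
In addition, with $\lambda=1/(4\rho n)$,
\begin{equation}\label{expm}
\EE\big(\tY_n(f)\,e^{\lambda\tY_n(1)}\big)\leq3\,\eta_n(f).
\end{equation}
\end{lem}

\begin{proof}
For $p<n$ we have $\PP(\tY_n(B)=0\,|\,\tY_p)=\exp(-\tY_p(v_p))$, where
$$
v_{n-1}=Q_n(1_B)/\kappa,\qquad v_{p-1}=Q_p(1-e^{-r_pv_p})/r_p.
$$
For $z\in[0,1]$, concavity gives $1-e^{-s_mz}\geq s_{m+1}z$. Taking $z=r_pQ_{p,n}(1_B)/\kappa$, we find by backward induction that $v_p\geq s_{n-1-p}\,Q_{p,n}(1_B)/\kappa$. The probability in (\ref{hit}) is $\eta_0(1-e^{-v_0})$. One more application, with $z=Q_{0,n}(1_B)/\kappa\leq1$, proves (\ref{hit}).

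Next, put $1/\lambda_p=1/\lambda-(n-p)\rho\geq3\rho n$. We use the Poisson formula
$$
\EE\big(\Pi[\mu](F)\,e^{\Pi[\mu](g)}\big)=\mu(Fe^g)\,e^{\mu(e^g-1)}
$$
with $g=\lambda_pr_ph_p\leq2\rho\lambda_p$. Since $e^x-1\leq x/(1-x/2)$ on $[0,2)$, we have $(e^g-1)/r_p\leq\lambda_{p-1}h_p$. Therefore
$$
\EE\big(\tY_p(F)e^{\lambda_p\tY_p(h_p)}\,\big|\,\tY_{p-1}\big)\leq e^{2/(3n)}\,\tY_{p-1}(Q_pF)\,e^{\lambda_{p-1}\tY_{p-1}(h_{p-1})}.
$$
Iterating and using $\lambda_0h_0\leq1/3$ proves (\ref{expm}), with constant $e$.
\end{proof}

\section{Proofs of the Sampling Estimates}\label{s5}

\subsection{Proof of Theorem \ref{T1}}

Take $\varepsilon=\epsilon/2$ in Section \ref{s4}, and put $\tau=3e^{-\epsilon^2\Lambda/384}$. For $i=(i_1,\ldots,i_q)\in[N]^q$ write $\xi^i=(\xi_n^{i_1},\ldots,\xi_n^{i_q})$. We first show that, for every measurable $A\subset S_n^q$,
\begin{equation}\label{hall}
\PP\big(\xi^i\in A\mbox{ for some }i\in[N]^q\big)\geq\eta_n^{\otimes q}(A)-\tau.
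\end{equation}

Let $\Psi(\mu^1,\ldots,\mu^N)=1\{\mu^K(A)=0\mbox{ for all }K\in I_q^N\}$. With the other arguments fixed, $\Psi$ is either zero or of the form $1\{\mu^j(B)=0\}$ for a measurable set $B$. So $\Psi\in\Da_n$. If no $\xi^i$ belongs to $A$, then $\Psi(Y_n)=1$. By Theorem \ref{TC}, this has probability at most $\PP(\Omega^c)+\EE\,\Psi(\tY_n)$.

Replace the measures $\tY_n^j$, one at a time, by $\beta_j\delta_{X^j}$. Here the $\beta_j$ are Bernoulli with parameter $s_n/\kappa$, the $X^j$ have law $\eta_n$, and all are independent. By (\ref{hit}) and the form of $\Psi$, no replacement decreases the expectation. Considering the first $q$ indices with $\beta_j=1$, we obtain
$$
\EE\,\Psi(\tY_n)\leq\PP\Big(\sum_j\beta_j<q\Big)+1-\eta_n^{\otimes q}(A).
$$
The mean $Ns_n/\kappa$ of $\sum_j\beta_j$ is at least $\Lambda/3$, and $q$ is at most $1-\epsilon/2$ times this mean. By Chernoff's bound, the first term is at most $e^{-\epsilon^2\Lambda/24}$. Together with Lemma \ref{L2}, this proves (\ref{hall}).

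Inequality (\ref{hall}) is Artstein's selection criterion \cite{art} with a defect $\tau$. We deduce the rule from Fan's minimax theorem \cite{fan}: a function on the product of a compact convex set and a convex set, which is affine in each variable and continuous in the first, satisfies $\min\sup=\sup\min$.

A selection rule is a probability vector $(p_i)_{i\in[N]^q}$ which is a measurable function of the run. These vectors form a weakly compact convex subset of $L^2(\PP)^{N^q}$. Hence
$$
\min_{(p_i)}\ \sup_{0\leq f\leq1}\Big[\eta_n^{\otimes q}(f)-\EE\sum_ip_if(\xi^i)\Big]=\sup_{0\leq f\leq1}\Big[\eta_n^{\otimes q}(f)-\EE\max_if(\xi^i)\Big].
$$
The left side is the smallest value of $\dtv(\Law(\XX),\eta_n^{\otimes q})$. Applying (\ref{hall}) to $A=\{f>t\}$ and integrating over $t\in(0,1)$ bounds the right side by $\tau$. \qed

\subsection{Proof of Proposition \ref{P1}}

Let the state be $(u,b)$. The tag $u$ is initially uniform on $[0,1]$ and never changes. The bit $b$ is drawn afresh at each time and equals $1$ with probability $1/\rho$. With $G_p(u,b)=b$, condition (A1) holds. Under $\eta_n^{\otimes q}$ the tags are distinct, so the distance is at least the probability that fewer than $q$ families survive.

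Let $B_p$ be the number of bits equal to $1$ at time $p$. Its mean is $d=N/\rho=n\Lambda$. The probability that $B_p=0$ for some $p<n$ is at most $ne^{-d}\leq e^{-\Lambda}$. Let $L_p$ be the number of ancestors at time $p$ of the final particles, reset to $0$ if $B_{p'}=0$ for some $p\leq p'<n$.

The bits at time $p$ and the parent choices which they govern are independent of all later bits and choices. Thus $B_p$ and $L_{p+1}$ are independent, and
$$
\EE(L_p\,|\,B_p,L_{p+1})=g(B_p,L_{p+1}),\qquad g(x,L)=x\big(1-(1-1/x)_+^L\big),
$$
with $g(0,L)=g(x,0)=0$. For integer $L$, the function $g(\cdot,L)$ is concave, being the perspective of the concave function $t\mapsto1-(1-t)_+^L$. The function $g(d,\cdot)$ is also concave. So $z_p=\EE L_p/d$ satisfies
$$
z_p\leq1-(1-1/d)^{dz_{p+1}}\leq1-\exp\Big(-\frac{z_{p+1}}{1-1/d}\Big).
$$
Since $1-e^{-x}\leq x/(1+x/2)$, it follows that $1/z_p\geq1/2+(1-1/d)/z_{p+1}$. Hence $1/z_0\geq(n/2)(1-1/\Lambda)$, which gives $\EE L_0\leq2\Lambda+4$. Markov's inequality completes the proof. \qed

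\subsection{Proof of Theorem \ref{T2}}

We may suppose that $f$ is bounded and that $\eta_n^{\otimes q}(f)=1$. Take $\varepsilon=1$ in Section \ref{s4}, and put
$$
x=\frac\Lambda{q+\sqrt\Lambda},\qquad u=2q+\sqrt\Lambda,\qquad\theta=\frac uN,\qquad\beta=3e^{-\lambda/\theta}=3e^{-\Lambda/(4u)}.
$$
We have $\beta\leq3e^{-x/8}$ and $u\leq\max(3q,6x)$, so $u\beta\leq Cqe^{-cx}$. If $u\beta>1$ or $u>\Lambda/960$, then (\ref{minor}) holds trivially for suitable constants. We exclude these two cases.

Write $y_j=Y_n^j(1)=R_nN_j$ and $P_K(t)=\prod_{j\notin K}(1-ty_j)$. When $R_n>0$, the keys $W_j/y_j$ are in the same order as the keys $W_j/N_j$. On $(0,1/\max_ly_l)$, the key $W_j/y_j$ has density $y_j$. Integrating over the value $t$ of the $q$-th smallest key gives
\begin{equation}\label{keys}
\EE f(\XX)\geq\sum_{K\in I_q^N}\int_0^\theta\frac{t^{q-1}}{(q-1)!}\,\EE\Big(Y_n^K(f)\,P_K(t)\,1\{t\max_jy_j\leq1\}\Big)\,dt.
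\end{equation}
The event $\{R_n=0\}$ contributes nothing to the right side.

Expanding the product and applying Lemma \ref{L1}, we find that $\EE(Y_n^K(f)P_K(t))=(1-t)^{N-q}$. Without its indicator, the right side of (\ref{keys}) would therefore equal
\begin{equation}\label{beta}
(N)_q\int_0^\theta\frac{t^{q-1}}{(q-1)!}(1-t)^{N-q}\,dt=\PP\big(\mathrm{Bin}(N,\theta)\geq q\big)\geq1-e^{-u/8}.
\end{equation}
It remains to bound the contribution of $E_K(t)=Y_n^K(f)\,|P_K(t)|\,1\{t\max_jy_j>1\}$.

On $\Omega$ we use
$$
E_K(t)\leq Y_n^K(f)\Big[\sum_{l\notin K}(ty_l-1)_+\prod_{j\notin K,\,j\neq l}|1-ty_j|+\sum_{l\in K}e^{\lambda(y_l-1/t)}|P_K(t)|\Big].
$$
Each term on the right belongs to $\Da_n$. By Theorem \ref{TC}, we may evaluate it with independent families. For $t\leq\theta$, estimate (\ref{expm}) gives
$$
\EE\big(t\tY_n(1)-1\big)_+\leq t\beta,\qquad\EE\big(\tY_n(\cdot)\,e^{\lambda(\tY_n(1)-1/t)}\big)\leq\beta\,\eta_n(\cdot).
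$$
The first bound also shows that $\EE|1-t\tY_n(1)|\leq1-t+2t\beta\leq(1-t)(1+4\theta\beta)$. Consequently
$$
\EE\big(E_K(t)1_\Omega\big)\leq(2u+q)\,\beta\,e^{4u\beta}(1-t)^{N-q}\leq3e^4u\beta\,(1-t)^{N-q}.
$$
By the identity in (\ref{beta}), the total contribution of $\Omega$ is at most $3e^4u\beta$.

On $\Omega^c$ we use $|P_K(t)|\leq\prod_{j\notin K}(1+ty_j)$. Expanding this product and applying Lemma \ref{L2} to each term, we get
$$
\EE\big(E_K(t)1_{\Omega^c}\big)\leq2e^{q-\Lambda/96}(1+et)^{N-q}\leq2e^{4u-\Lambda/96}.
$$
Since $(N)_q\theta^q/q!\leq e^u$, the total contribution of $\Omega^c$ is at most $2e^{-\Lambda/192}$. We have proved that
$$
\EE f(\XX)\geq1-e^{-u/8}-3e^4u\beta-2e^{-\Lambda/192}.
$$
As $x\leq\min(u,\Lambda)$, this implies (\ref{minor}). The total variation estimate follows by taking indicator functions. \qed

\appendix
\section{Proof of Theorem \ref{T3}}

We give each family a hidden label, in such a way that the final size of the family is nearly a sufficient statistic for its label. We then construct a test function of the label whose target mean is carried by unusually large families. This function is a finite difference of high order, in the spirit of the moment matching method of \cite{lns}.

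Set $\iota=1$ in case (a) and $\iota=0$ in case (b), and put
$$
\ell=\rho n,\qquad\alpha=\Xi^{-1/2},\qquad k=\Big\lfloor\frac{\log\Xi}{150}\Big\rfloor,\qquad\delta=\frac1{8k\ell}.
$$
Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\Xi\to\infty$, uniformly in the other parameters and in the rule. We have $N=\Lambda\ell$, $1\leq k\leq n/2$, $\alpha\sqrt\Lambda\geq1$ and $\rho/N\leq\alpha/n$. In case (b), we also have $\alpha\sqrt\rho\geq1$. By discarding coordinates, it suffices to treat $q=\lceil C_0\Lambda/\log\Xi\rceil$ for a large absolute constant $C_0$. Then $q\leq\Lambda$ for large $\Xi$.

\subsection{Description of the Models}

Let $\mu$ be the law on $\{1/2,\rho/4\}$ with mean $1$. Its second moment is $1/2+\rho/8$. Let $\zeta$ be the size of generation $n$ of a Galton-Watson process with one ancestor and offspring generating function $\varphi(s)=\int e^{b(s-1)}\mu(db)$. For $l\in\{0,\ldots,k\}$, define
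$$
w_n(l)=e^{l\delta},\qquad w_p(l)=\varphi(w_{p+1}(l)),\qquad a_p(l)=w_{p+1}(l)-1.
$$
We have $w_n(l)-1\leq1/(4\ell)$, and $\varphi(1+a)\leq1+a+\rho a^2$ for $0\leq a\leq1/\rho$. Backward induction gives
\begin{equation}\label{wb}
0\leq w_p(l)-1\leq\frac1{4\ell}\Big(1+\frac1{2n}\Big)^{n-p}\leq\frac1{2\ell}.
\end{equation}
Add a label $*$ with $w_p(*)=1$ for all $p$. Define a law $\nu$ and a function $\chi$ on the labels by
$$
\nu(*)=1-\alpha,\quad\nu(l)=\alpha\,2^{-k}\binom kl,\qquad\chi(*)=0,\quad\chi(l)=(-1)^{k-l}w_0(l).
$$
Note that $|\chi|\leq2$.

Let $\mathbb U$ be a large finite set of tags. There is one model for each assignment of labels to tags. A state is a pair $(u,b)$. The tag $u$ is initially uniform and never changes. If its label is $l$, then at each time $p<n$ the mark $b$ is drawn afresh from $e^{ba_p(l)}\mu(db)/w_p(l)$, and
$$
G_p(u,b)=b\,w_{p+1}(l)^\iota.
$$
At time $n$ the mark is $1/2$. In case (b), the potentials do not depend on the assignment.

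Given the label $l$, the mean of $G_p$ is $z_p(l)=\varphi'(w_{p+1}(l))\,w_{p+1}(l)^\iota/w_p(l)$. By (\ref{wb}) it lies in $[1,e^{1/(4n)}]$. Hence $b\leq Q_{p,p'}(1)(u,b)\leq be^{1/4}$ for $p<p'$. This gives the first assumption of \cite{cdj} with constant $\rho$, and thus (A1). Put
$$
Z(l)=\prod_{p<n}z_p(l)\in[1,e^{1/4}],\qquad\psi(y)=\Big(\frac{e^{\delta y}-1}2\Big)^k,\qquad\Delta=\EE\big(\zeta\psi(\zeta)\big).
$$

\begin{lem}\label{LA1}
We have $\sum_l\nu(l)\chi(l)Z(l)=\alpha(\Delta+O(\alpha))$ and $\Delta\geq1400^{-k}\geq\alpha^{1/10}$.
\end{lem}

\begin{proof}
In case (a), the chain rule gives $w_0(l)Z(l)=\EE(\zeta e^{l\delta\zeta})$. The sum then equals $\alpha\Delta$, by the binomial formula. In case (b), each $Z(l)$ is divided by $\prod_pw_{p+1}(l)=1+O(1/\rho)$, and $1/\rho\leq\alpha$.

The Taylor coefficients of $\varphi(1+a)-1$ dominate those of $a+\gamma a^2$, where $\gamma=\rho/16$. Let $c_{m,k}$ be the coefficient of $a^{k+1}$ in the $m$-th iterate of this polynomial. Then $c_{m+1,k}\geq c_{m,k}+k\gamma\,c_{m,k-1}$, so $c_{n,k}\geq(n)_k\gamma^k$. Therefore
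$$
\EE\,\zeta^{k+1}\geq(k+1)!\,(n)_k\gamma^k\geq\Big(\frac{k\ell}{32e}\Big)^k,
$$
and $\Delta\geq(\delta/2)^k\,\EE\,\zeta^{k+1}\geq(512e)^{-k}\geq1400^{-k}$. The last inequality of the lemma follows from the choice of $k$.
\end{proof}

In each model, let $A\subset S_n^q$ be the set on which the $q$ tags are distinct and the sum of $\chi$ over their labels is at least $\alpha q\Delta/2$. Assign the labels to the tags independently with law $\nu$. We compare the averages of $\eta_n^{\otimes q}(A)$ and $\PP(\XX\in A)$ over this assignment, in the limit $\#\mathbb U\to\infty$.

In this limit, the tags are distinct under $\eta_n^{\otimes q}$, and their labels are independent with law proportional to $\nu Z$. For large $\Xi$, Lemma \ref{LA1} shows that the sum of $\chi$ has mean at least $3\alpha q\Delta/4$. Its variance is $O(\alpha q)$. Since $q\geq\Lambda/\log\Xi$, $\Lambda\geq\alpha^{-2}$ and $\Delta\geq\alpha^{1/10}$,
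\begin{equation}\label{small}
\sqrt{\alpha\Lambda}+\alpha^{5/4}\Lambda=o(\alpha q\Delta).
\end{equation}
By Chebyshev's inequality, the average of $\eta_n^{\otimes q}(A)$ is $1-o(1)$.

The $N$ initial tags of the run are distinct with probability tending to one, whatever the rule. We work on this event from now on. The labels $\omega_1,\ldots,\omega_N$ of the families are then independent with law $\nu$, and independent of the tags. Let $K$ be the set of families represented in the output, so that $\#K\leq q$. Distinct tags come from distinct families. The theorem will therefore follow from
\begin{equation}\label{goal}
\PP\Big(\sum_{j\in K}\chi(\omega_j)\geq\alpha q\Delta/2\Big)\leq\frac1{10}+o(1).
\end{equation}

\subsection{Moment Estimates}

Let $F_p$ be the proportion of particles at time $p$ whose label is not $*$. Put $\Sigma_p=\sum_iG_p(\xi_p^i)\geq N/2$. Let $\Ga_p$ be generated by the labels and by the run up to time $p$, except for the marks of generation $p$.

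Given $\Ga_p$ and at most two marks of generation $p$, the variable $\Sigma_p/N$ has mean $1+O(F_p/n+\rho/N)$ and variance $O(\rho/N)$. Under the same conditioning, Taylor's formula on $[1/2,\infty)$ gives
\begin{equation}\label{taylor}
\EE\big((N/\Sigma_p)^r\,|\,\cdots\big)=1+O(F_p/n+\rho/N),\qquad r=1,2.
\end{equation}

\begin{lem}\label{LA2}
For all $p\leq n$ and $j\in[N]$, we have $\EE(N_{p,j}^2\,|\,\Ga_0)\leq C\ell$ and $\EE F_p^2\leq C\alpha^2$. Moreover,
\begin{equation}\label{mean}
\EE\sum_jN_j\,\chi(\omega_j)=N\alpha\big(\Delta+O(\alpha)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $X_p$ be the total size of a $\Ga_0$-measurable set of families. Given $\Ga_p$ and the marks of generation $p$, the variable $X_{p+1}$ is binomial. Its success probability is the share of these families in $\Sigma_p$. Expanding this share and its square over the particles and using (\ref{taylor}), we obtain
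$$
\EE(X_{p+1}|\Ga_p)\leq(1+C/n)X_p,\qquad\EE(X_{p+1}^2|\Ga_p)\leq(1+C/n)X_p^2+C\rho X_p.
$$
Hence $\EE(X_p^2|\Ga_0)\leq C(X_0^2+\ell X_0)$. A single family gives the first bound. The set of families with label other than $*$ gives $\EE F_p^2\leq C(\alpha^2+\alpha/\Lambda)\leq C\alpha^2$.

If $X_p(l)$ counts the particles with label $l$, then (\ref{taylor}) also gives
$$
\sum_{l\neq*}\big|\EE X_{p+1}(l)-z_p(l)\,\EE X_p(l)\big|\leq CN\,\EE\big(F_p(F_p/n+\rho/N)\big)\leq CN\alpha^2/n.
$$
Iterating yields $\sum_{l\neq*}|\EE X_n(l)-N\nu(l)Z(l)|\leq CN\alpha^2$. Now (\ref{mean}) follows from Lemma \ref{LA1}.
\end{proof}

\subsection{The Conditional Law of the Labels}

Let $\Oa$ be generated by the run and by the independent randomization of the rule, so that $K$ is $\Oa$-measurable. In case (a), we also include in $\Oa$ the variables $T_p=\Gamma'_p/\Sigma_p$, $p<n$, where the $\Gamma'_p$ are independent Gamma variables of shape $N$ and rate $1$. This is a familiar augmentation for normalized weights; see \cite{cd}. Let $B_{p,j}$ be the sum of the marks of family $j$ at time $p$. Bold letters denote vectors indexed by $j\in[N]$, and $|\cdot|$ is their Euclidean norm.

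\begin{lem}\label{LA3}
Given $\Oa$, the labels are independent, and $\PP(\omega_j=l\,|\,\Oa)$ is proportional to $\nu(l)L_j(l)$, where $L_j(*)=1$ and
$$
L_j(l)=\exp\big(l\delta N_j+D_j(l)\big)/w_0(l),\qquad0\leq l\leq k.
$$
The errors $D_j(l)$ are $\Oa$-measurable and satisfy $\EE|\mathbf D(l)|\leq C\alpha\sqrt\Lambda$.
\end{lem}

\begin{proof}
We omit the argument $l$. The marks of family $j$ at time $p$ contribute the factor $e^{a_pB_{p,j}}w_p^{-N_{p,j}}$ to the likelihood of its label. In case (b), the parent choices do not involve the labels. In case (a), the density $\Sigma_p^Nt^{N-1}e^{-t\Sigma_p}/(N-1)!$ of $T_p$ cancels their denominator $\Sigma_p^N$. This leaves the further factor $w_{p+1}^{N_{p+1,j}}e^{-T_pa_pB_{p,j}}$ for family $j$.

In both cases the likelihood is a product over the families. Telescoping the powers of $w_p$ gives the stated form, with $\mathbf D=\sum_{p<n}a_pd_p\mathbf B_p+\mathbf D'$, where $d_p=1-N/\Sigma_p$ and
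$$
\mathbf D'=\begin{cases}
\sum_pa_p(N-\Gamma'_p)\,\mathbf B_p/\Sigma_p&\mbox{in case (a)},\\[3pt]
\sum_pa_p\big(N\mathbf B_p/\Sigma_p-\mathbf N_{p+1}\big)+\sum_p\big(a_p-\log(1+a_p)\big)\mathbf N_{p+1}&\mbox{in case (b)}.
\end{cases}
$$

Let a bar denote conditional expectation given $\Ga_p$. The conditional independence of the marks, (\ref{taylor}) and Lemma \ref{LA2} give
$$
\EE|\mathbf B_p|^2\leq CN\ell,\quad\EE|\mathbf B_p-\overline{\mathbf B}_p|^2\leq CN\rho,\quad\EE\,\overline d_p^{\,2}\leq\frac{C\alpha^2}{n^2},\quad\mathrm{Var}(d_p|\Ga_p)\leq\frac{C\rho}N.
$$
Recall that $a_p\leq1/\ell$, and decompose
$$
d_p\mathbf B_p=\overline d_p\mathbf B_p+(d_p-\overline d_p)(\mathbf B_p-\overline{\mathbf B}_p)+(d_p-\overline d_p)\overline{\mathbf B}_p.
$$
By the Cauchy-Schwarz inequality, the first two terms contribute to $\EE|\mathbf D|$ at most $C\alpha\sqrt{N\ell}/\ell=C\alpha\sqrt\Lambda$ and $Cn\rho/\ell=C$, respectively. The third terms are martingale differences, and contribute at most $C\sqrt{n\rho\ell}/\ell=C$.

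In case (a), the summands of $\mathbf D'$ are orthogonal, so $\EE|\mathbf D'|^2\leq Cn/\ell\leq C$. In case (b), the vectors $N\mathbf B_p/\Sigma_p-\mathbf N_{p+1}$ are martingale differences with mean square norm at most $N$. The first sum in $\mathbf D'$ then contributes at most $\sqrt{nN}/\ell=\sqrt{\Lambda/\rho}$, and the second at most $Cn\sqrt{N\ell}/\ell^2=C\sqrt\Lambda/\rho$. All these contributions are $O(\alpha\sqrt\Lambda)$.
\end{proof}

\subsection{Proof of (\ref{goal})}

Put
$$
D_j^\star=\max_l|D_j(l)|,\qquad P_j=\PP(\omega_j\neq*\,|\,\Oa),\qquad\widehat\chi_j=\EE(\chi(\omega_j)\,|\,\Oa).
$$
By Lemma \ref{LA3} and Markov's inequality, the $\Oa$-measurable event $\Ea=\{|\mathbf D^\star|\leq\alpha^{3/4}\sqrt\Lambda\}$ satisfies $\PP(\Ea^c)\leq Ck\alpha^{1/4}=o(1)$.

The normalizing constant $\overline L_j=\sum_l\nu(l)L_j(l)$ is at least $1-\alpha\geq1/2$. Define $g_j=1\{D_j^\star\leq1\}\,\alpha\psi(N_j)/\overline L_j$. Then
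\begin{equation}\label{gj}
0\leq g_j\leq2\alpha\psi(N_j),\qquad|\widehat\chi_j-g_j|\leq4P_jD_j^\star.
\end{equation}
When $D_j^\star>1$, the second bound follows from $|\widehat\chi_j|\leq2P_j$. When $D_j^\star\leq1$, it follows from $|1-e^{-D_j(l)}|\leq2D_j^\star$ and the identity
$$
\sum_{l\neq*}\nu(l)\chi(l)L_j(l)e^{-D_j(l)}=\alpha\psi(N_j).
$$

Lemma \ref{LA2} gives $\EE\sum_jN_j^2P_j\leq C\alpha N\ell$. Also, $P_j\leq C\alpha$ whenever $N_j\leq\ell$ and $D_j^\star\leq1$. Hence
$$
\sum_{j\in K}P_j\leq C\alpha q+\ell^{-2}\sum_jN_j^2P_j+|\mathbf D^\star|^2,\qquad\mbox{so that}\qquad\EE\Big(1_\Ea\sum_{j\in K}P_j\Big)\leq C\alpha\Lambda.
$$
Given $\Oa$, the variables $\chi(\omega_j)$ are independent, with variances at most $4P_j$. By (\ref{gj}), the Cauchy-Schwarz inequality and (\ref{small}),
\begin{equation}\label{close}
\EE\Big(1_\Ea\Big|\sum_{j\in K}\big(\chi(\omega_j)-g_j\big)\Big|\Big)\leq C\sqrt{\alpha\Lambda}+C\alpha^{5/4}\Lambda=o(\alpha q\Delta).
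\end{equation}

It remains to bound $\sum_{j\in K}g_j$. Using (\ref{gj}), (\ref{mean}) and $|\sum_jN_j\chi(\omega_j)|\leq2NF_n$, we find that
\begin{align*}
\EE\Big(1_\Ea\sum_jN_jg_j\Big)&\leq\EE\Big(1_\Ea\sum_jN_j\chi(\omega_j)\Big)+C\alpha^{3/4}\sqrt\Lambda\,\sqrt{\alpha N\ell}\\
&\leq N\alpha\big(\Delta+O(\alpha)\big)+CN\alpha\,\PP(\Ea^c)^{1/2}+CN\alpha^{5/4}\\
&\leq2N\alpha\Delta
\end{align*}
for large $\Xi$, because $\sqrt k\,\alpha^{1/8}=o(\Delta)$.

Set $y_0=k\ell/400$. By Lemma \ref{LA1}, $\psi(y_0)\leq3200^{-k}\leq2^{-k}\Delta$. We use the first bound in (\ref{gj}) for the families with $N_j\leq y_0$, and $g_j\leq N_jg_j/y_0$ for the others. This gives
$$
\EE\Big(1_\Ea\sum_{j\in K}g_j\Big)\leq\alpha q\Delta\Big(2^{1-k}+\frac{800\,\Lambda}{kq}\Big)\leq\frac{\alpha q\Delta}{40},
$$
provided that $C_0$, and then $\Xi$, is large enough. By Markov's inequality, the probability that $\Ea$ holds and $\sum_{j\in K}g_j\geq\alpha q\Delta/4$ is at most $1/10$. Together with (\ref{close}) and $\PP(\Ea^c)=o(1)$, this proves (\ref{goal}), and hence the theorem. \qed

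\end{document}
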